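# Asymptotically Sharp Denoising of a Signal and Recovery of Its Derivative by One Estimator on Nonparametric Convex Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whether one estimator can be optimal for both a signal and its derivative has been studied one smoothness class at a time. We give a general answer for quadratic losses. For independent, identically distributed observations from dominated families, arbitrary estimators of finitely many bounded affine parameters, computed from part of the sample, can be merged into one plug-in estimator. Its oracle inequality has leading constant one, and the remainder depends only on pairs of distributions. We apply this to regression with uniform random design and errors of bounded variance, to densities bounded above and below, and to Gaussian white noise. On every bounded, infinite-dimensional convex class whose derivatives are bounded in $L_2$, one estimator is asymptotically minimax, with the exact constant, for the signal and its derivative. This can fail for two derivatives. On periodic Besov-type classes, it holds for all orders below the $L_2$ smoothness. For finitely many such convex classes with a common point, we find a necessary and sufficient condition for rate-adaptive recovery. We also give an explicit filter that merges any denoiser with any differentiator.**

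***Index Terms*—Adaptation, derivative, modulus of continuity, oracle inequality, plug-in estimator, sharp minimax.**

## I. Introduction

A DENOISED signal is rarely the end of an analysis. Consider the regression model $Y_l=f(X_l)+\xi_l$, $l=1,\ldots,n$. A practitioner who has an estimate $\hat f$ would like to use $\hat f'$ as the estimate of $f'$. Standard procedures discourage this. For instance, wavelet thresholding uses different threshold levels for the two problems [1].

Efromovich, Lakey, Pereyra, and Tymes [12] asked for a procedure that is robust to the noise distribution, treats existing software as a black box, and serves both problems. Their blockwise multiwavelet estimator matches a blockwise oracle for $f$ and $f'$ up to a constant factor, under eight moments of the noise. The underlying question goes back to Stone [19]. Other positive answers at the level of rates are in [4], [14], [15], and [23]. Limits on the plug-in property are in [2] and [6].

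The closest result on exact constants is due to Efromovich [11]. On Sobolev ellipsoids, one data-driven estimator is sharp minimax for a function and its derivatives, while no linear estimator is. Results of this kind rest on first solving the minimax problem. That can be done for ellipsoids and for Besov bodies defined by wavelet coefficients [9], [24], but not for a general class.

Let us explain what is easy and what is not. Suppose that the minimax risks $R^{(0)}$ and $R^{(1)}$ for $f$ and $f'$ are known. Project a pair of minimax estimates onto the pairs $(u,u')$, using the squared norm $\|\cdot\|^2/R^{(0)}+\|\cdot\|^2/R^{(1)}$. This loses a factor of at most two.

For two general losses, the factor cannot be reduced to one. Suppose that two Fourier coefficients $(x,y)$ are too small for the data to resolve and, after rescaling, lie in the triangle with vertices $(\pm1,0)$ and $(0,1/2)$. If one frequency is twice the other, the first and second derivatives give the losses $x^2+4y^2$ and $x^2+16y^2$. The minimax guesses are $(0,0)$ and $(0,3/16)$, and no guess is optimal for both.

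The main goal of this paper, pursued in Section II, is to show that the cost of any such conflict is bounded by two-point quantities. These are the moduli of continuity known from the theory of scalar functionals [5], [10]. For the estimation of a whole curve, they are typically negligible relative to the minimax risk. In addition, one chosen problem can be served at an arbitrarily small cost. Thus, exact minimax constants can be attained simultaneously without being computed. Table I lists the consequences, under the sampling and boundedness assumptions of Section II.

TABLE I
RISK OF ONE ESTIMATOR RELATIVE TO THE SEPARATE MINIMAX RISKS

| Targets | Classes | Ratio |
|---|---|---|
| Signal and one derivative | Any infinite-dimensional convex class | $1+o(1)$ |
| First and second derivatives | A particular convex class | Above $1.1$ along a subsequence |
| All derivatives of order below the $L_2$ smoothness | Any periodic Besov-type class | $1+o(1)$ |
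| $L\ge2$ linear operators | Any convex class | $O(\log L)$, and this order can occur |
| One linear operator | Finitely many convex classes with a common point | Bounded if and only if a two-point condition holds |

The general theorem asserts the existence of an estimator. Section III gives an explicit one for a signal and one derivative. All losses are quadratic. The regression design is random, so the equidistant design of [12] is not covered.

## II. Universal Denoising

Three difficulties must be overcome. First, the minimax estimators are unknown, so they have to be treated as black boxes. Second, differentiation is unbounded, so a remainder cannot depend on an operator norm. Finally, risks on different classes may have different orders, so the remainder must be divided unevenly among the problems.

Aggregation with leading constant one is known for a single loss [17], [22]. In sequential prediction, it is also known for experts that have their own mixable losses [8]. We borrow the averaging over sample sizes used in [22] and the square-root likelihood identity of Walker [21]. The new element is a remainder expressed through moduli of continuity.

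Let $Z_1,\ldots,Z_n$ be independent observations with law $P$. A *task* is a pair $(\mathcal P_i,T_i)$, $i=1,\ldots,L$, where $\mathcal P_i$ is a family of laws and $T_iP$ is to be estimated. Write $\operatorname{co}$ for the set of finite mixtures. We assume the following.

i) All the families are dominated by one probability measure $\mu$.

ii) Each $T_i$ is an affine map from $\mathcal C=\operatorname{co}\bigcup_j\mathcal P_j$ into a separable Hilbert space, and its range is bounded.

Let $\mathcal G$ be the closure of $\{(T_1P,\ldots,T_LP):P\in\mathcal C\}$. An estimator $(\hat T_1,\ldots,\hat T_L)$ with values in $\mathcal G$ is called a *plug-in estimator*. Suppose that one target is a signal and the others are closed linear operators applied to it, such as derivatives. Then a plug-in estimator consists of one function $\hat f$ and its images under these operators.

Put $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\mu$, where $p$ and $q$ are the densities. For $j\ne i$, let $a_{ij},b_{ij}\ge0$ satisfy

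$$\|T_iP-T_iQ\|^2\le a_{ij}+b_{ij}H^2(P,Q),\qquad P\in\operatorname{co}\mathcal P_i,\quad Q\in\operatorname{co}\mathcal P_j. \tag{1}$$

Choose weights $q_i>0$ and an integer $1\le m<n$. For an array $c$, let $N_i(c,y)$ be the sum of $q_j/q_i$ over those $j\ne i$ for which $c_{ij}>y$. Define

$$\rho_i=\int_0^\infty\min\{1,N_i(a,y)\}\,dy+\frac2m\int_0^\infty\log\big(1+N_i(b,y)\big)\,dy. \tag{2}$$

*Theorem 1:* Suppose that i), ii), and (1) hold. For each $i$, let $\tilde T_i$ be any estimator based on $n-m$ observations whose risk $r_i(P)=E_P\|\tilde T_i-T_iP\|^2$ is finite on $\mathcal P_i$. Then there is a plug-in estimator, based on $n$ observations, such that

$$E_P\|\hat T_i-T_iP\|^2\le r_i(P)+\rho_i\quad\text{for all } i \text{ and all } P\in\mathcal P_i. \tag{3}$$

*Proof:* We first reduce the problem to a Bayesian one. The $\mathcal G$-valued estimators form a bounded, closed, convex subset of the vector-valued space $L_2(\mu^n)$. This set is weakly compact. Each risk in (3) is convex on it. By bounded convergence, each risk is also norm continuous, and hence it is weakly lower semicontinuous.

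We use the minimax theorem [13]: the minimum over a compact convex set and the supremum over a convex set commute for a real function that is convex and lower semicontinuous in the first variable and affine in the second. Apply it to the difference of the two sides of (3), averaged over a finitely supported distribution of pairs $(i,P)$. It then suffices to prove the following. Given finitely supported priors $\pi_i$ on $\mathcal P_i$, some plug-in estimator satisfies (3), averaged over $\pi_i$, for every $i$.

Let $M_j^t$ be the marginal density of $Z_1,\ldots,Z_t$ under $\pi_j$, with $M_j^0=1$. Let $P_j^t\in\operatorname{co}\mathcal P_j$ be the corresponding posterior mean of $P$. It is also the predictive law of $Z_{t+1}$. Set

$$\alpha_j^t=\frac{q_j\sqrt{M_j^t}}{\sum_kq_k\sqrt{M_k^t}},\qquad P^t=\sum_j\alpha_j^tP_j^t,\qquad \hat T_i=\frac1m\sum_{t=n-m}^{n-1}T_iP^t.$$

Where a denominator vanishes, make any fixed admissible choice.

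Fix $i$, and take all expectations under the prior $\pi_i$. Since $T_iP_i^t$ is the posterior mean of $T_iP$,

$$E\|T_iP^t-T_iP\|^2=E\|T_iP_i^t-T_iP\|^2+E\|T_iP^t-T_iP_i^t\|^2.$$

For $t\ge n-m$, the first term is at most $\int r_i\,d\pi_i$. Write $H_{jt}=H(P_i^t,P_j^t)$. Convexity and (1) give

$$E\|\hat T_i-T_iP\|^2\le\int r_i\,d\pi_i+\frac1m\sum_{t=n-m}^{n-1}\sum_{j\ne i}E\big[\alpha_j^t(a_{ij}+b_{ij}H_{jt}^2)\big]. \tag{4}$$

It remains to bound the last sum. Put $\lambda_j^t=(M_j^t/M_i^t)^{1/2}$. Integrating over the next observation gives

$$E(\lambda_j^{t+1}\mid Z_1,\ldots,Z_t)=\lambda_j^t(1-H_{jt}^2/2).$$

Let $S$ be a set of indices that does not contain $i$, and put $x=\sum_{j\in S}q_j/q_i$. Since $E\lambda_j^t\le1$ and $\alpha_j^t\le q_j\lambda_j^t/q_i$,

$$E\sum_{j\in S}\alpha_j^t\le\min(1,x). \tag{5}$$

Next, set $U_t=q_i+\sum_{j\in S}q_j\lambda_j^t$. For $j\in S$, we have $\alpha_j^t\le q_j\lambda_j^t/U_t$. Jensen's inequality and $\log(1-z)\le-z$ imply

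$$E\log U_{t+1}\le E\log U_t-\frac12E\sum_{j\in S}\alpha_j^tH_{jt}^2.$$

Because $U_0=q_i(1+x)$ and $U_n\ge q_i$, summation yields

$$\sum_{t=0}^{n-1}E\sum_{j\in S}\alpha_j^tH_{jt}^2\le2\log(1+x). \tag{6}$$

In (4), write $a_{ij}=\int_0^\infty I(a_{ij}>y)\,dy$, and do the same for $b_{ij}$. Applying (5) and (6) to the level sets bounds the last term of (4) by $\rho_i$. ∎

Two bounds on (2) will be used. The first follows from the subadditivity of $\min(1,x)$ and $\log(1+x)$:

$$\rho_i\le\sum_{j\ne i}\Big[a_{ij}\min\Big(1,\frac{q_j}{q_i}\Big)+\frac{2b_{ij}}m\log\Big(1+\frac{q_j}{q_i}\Big)\Big], \tag{7}$$

$$\rho_i\le\max_{j\ne i}a_{ij}+\frac2m\max_{j\ne i}b_{ij}\,\log\frac{\sum_jq_j}{q_i}. \tag{8}$$

Now we turn to signals. Let $F\subset L_2[0,1]$, and fix constants $B,\sigma>0$. We consider three models. A class $F$ is always assumed to obey the bounds of its model.

- **Regression (R).** The pair $Z=(X,Y)$ has a Lebesgue density, $X$ is uniform, $E(Y\mid X)=f(X)$, $\operatorname{Var}(Y\mid X)\le\sigma^2$, and $|f|\le B$. The noise law is otherwise unknown and may depend on $X$.
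- **Density (D).** The observation $Z$ has density $f$, and $1/B\le f\le B$.
- **Gaussian white noise (G).** The observation is a path of $dZ=f\,dt+\sigma\,dW$, and $\|f\|\le B$. A sample of size $n$ is equivalent to one path with noise level $\sigma/\sqrt n$.

Let $\mathcal P(F)$ consist of all laws of the model whose signal $f_P$ belongs to $F$. In these models, the targets are $Tf_P$, where $T$ is a closed linear operator into a separable Hilbert space. We always assume that $F$ lies in the domain of $T$ and that $T(F)$ is bounded.

Define $\ell(u)$ to be $Yu(X)$, $u(Z)$, or $\int u\,dZ$, respectively. Then

$$E_P\ell(u)=\langle f_P,u\rangle,\qquad E_P\ell(u)^2\le V\|u\|^2, \tag{9}$$

where $V=B$ in model D and $V=B^2+\sigma^2$ otherwise. Both relations persist under mixing.

For a family $\mathcal P$, let $R_n(T)$ be the minimax risk for $T$, and define the *two-point bound*

$$A_n(T)=\sup_{P,Q\in\operatorname{co}\mathcal P}\frac{\|TP-TQ\|^2}{1+nH^2(P,Q)}.$$

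An estimator is called *sharp* if its maximal risk is at most $(1+o(1))R_n(T)$. For two classes, put

$$\omega(\tau;F,F')=\sup\{\|T(f-g)\|:f\in F,\ g\in F',\ \|f-g\|\le\tau\}.$$

If the classes are convex and have a common point, contraction toward that point gives

$$\|T(f-g)\|\le\omega(\tau;F,F')\max(1,\|f-g\|/\tau),\qquad f\in F,\ g\in F'. \tag{10}$$

*Lemma 1:* In models R, D, and G, all mixtures $P,Q$ satisfy

$$\|f_P-f_Q\|^2\le4VH^2(P,Q). \tag{11}$$

Further, let $\mathcal P$ be either $\mathcal P(F)$ with convex $F$, or any dominated convex family with a bounded affine target $T$. For $n\ge64$ and $1\le m\le n/2$,

$$A_n(T)\le CR_n(T),\qquad R_{n-m}(T)\le\big[1+C(m/n+n^{-1/3})\big]R_n(T). \tag{12}$$

The constant $C$ depends only on $B$ and $\sigma$, and it is absolute for convex families.

*Proof:* Write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. The Cauchy–Schwarz inequality and (9) give $|\langle f_P-f_Q,u\rangle|\le2\sqrt V\|u\|H(P,Q)$. This proves (11).

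Each model contains laws $P_f$, with Gaussian errors in model R, such that

$$\int p_f^2/p_g\,d\mu\le\exp(C_0\|f-g\|^2) \tag{13}$$

for some $C_0\ge1$. Indeed, in the three models the left side equals $\int_0^1e^{(f-g)^2/\sigma^2}$, $1+\int(f-g)^2/g$, and $e^{\|f-g\|^2/\sigma^2}$, respectively. As in [3], the triangle and Cauchy–Schwarz inequalities show that every estimator satisfies

$$\|Tf-Tg\|\le\big(E_f\|\hat T-Tf\|^2\big)^{1/2}+e^{C_0n\|f-g\|^2/2}\big(E_g\|\hat T-Tg\|^2\big)^{1/2}. \tag{14}$$

Thus, $\omega^2(n^{-1/2};F,F)\le CR_n$. Together with (10) and (11), this gives $A_n\le CR_n$ for $\mathcal P(F)$.

Next consider a convex family. If $nH^2(P,Q)\le1$, the product laws have Hellinger affinity at least $1/2$. Hence the integral of the smaller of their densities is at least $1/8$, and $\|TP-TQ\|^2\le32R_n$. If $nH^2(P,Q)>1$, apply this bound to $P_\pm=(P+Q)/2\pm t(P-Q)/2$, where $t^2=1/(2nH^2(P,Q))$. This is allowed because

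$$H^2(P_+,P_-)\le t^2\int\frac{(p-q)^2}{p+q}\,d\mu\le\frac1n.$$

We obtain $A_n\le64R_n$.

To compare sample sizes in a convex family, which includes model D, fix $P_0\in\mathcal P$ and set $\theta=1-m/n-n^{-1/3}\ge1/4$. Fill each of $n$ positions independently with a real observation, with probability $\theta$, or else with a draw from $P_0$. This gives a sample from $\theta P+(1-\theta)P_0\in\mathcal P$.

By Chebyshev's inequality, at most $n-m$ real observations are needed with probability $\pi\ge1-n^{-1/3}/4$. Generate the pattern of positions conditionally on this event, apply a nearly minimax estimator, and invert the affine change of the target. We get $R_{n-m}\le R_n/(\pi\theta^2)$. The randomization can be removed by Jensen's inequality.

In model R, fix $f_0\in F$ and put $c^2=\sigma^2/(\sigma^2+4B^2(1-\theta))$. Replace a real response by $f_0(X)+c(Y-f_0(X))$. At the other positions, draw $X$ uniformly and use the response $f_0(X)+c\sigma\zeta$, with $\zeta$ standard normal. The new regression function is $f_0+c\theta(f-f_0)\in F$, and the conditional variance is at most $\sigma^2$. The same argument gives $R_{n-m}\le R_n/(\pi c^2\theta^2)$.

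In model G, contract the mean path toward $\int_0^{\cdot}f_0$ by the factor $\sqrt{(n-m)/n}$. This gives $R_{n-m}\le R_n\,n/(n-m)$. ∎

In all applications below, the black boxes $\tilde T_i$ are chosen with maximal risks that satisfy the second bound in (12), with a larger $C$.

We also use the following standard consequence of (13); see [20, Th. 2.5]. Let $f_0,\ldots,f_N\in F$, $N\ge2$, and suppose that the points $Tf_l$ are at mutual distances at least $d$. Then, for constants $c_0,c_1>0$,

$$\max_l\|f_l-f_0\|^2\le\frac{c_0\log N}n\quad\Longrightarrow\quad R_n(T)\ge c_1d^2. \tag{15}$$

We can now state the plug-in principle.

*Theorem 2:* Let $\mathcal P$ and the targets $T_1,\ldots,T_L$ be as in Lemma 1.

a) For $n\ge64$, some plug-in estimator has maximal risk at most $C\log(2L)R_n(T_i)$ for every $i$.

b) Fix $\mathcal P$ and the targets. If $A_n(T_i)=o(R_n(T_i))$ for all $i$ with at most one exception, then one plug-in estimator is sharp for all $L$ targets.

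c) In model R, D, or G, let $F$ be any infinite-dimensional convex class. Let $T$ be any closed linear operator defined on $F$ such that $T(F)$ is bounded. Then there is an estimator $\hat f$ such that $\hat f$ is sharp for $f$ and $T\hat f$ is sharp for $Tf$.

*Proof:* Condition (1) holds with $a_{ij}=A_n(T_i)$ and $b_{ij}=nA_n(T_i)$. For a), take equal weights and $m=\lfloor n/2\rfloor$, and use (8) and (12).

For b), let $i=1$ be the possible exception. For small $\gamma>0$, take $m=\lceil\gamma n\rceil$, $q_1=1$, and $q_j=\gamma^2$ for $j>1$. By (7), (8), and (12),

$$\rho_1\le CL\gamma R_n(T_1),\qquad \rho_i\le A_n(T_i)\Big(1+\frac2\gamma\log\frac L{\gamma^2}\Big),\quad i>1.$$

If $\gamma=\gamma_n\to0$ slowly enough, then $\rho_i=o(R_n(T_i))$ for every $i$. Now (3) and (12) prove b).

For c), take the signal itself as one of two targets. By (11), its two-point bound is at most $4V/n$. For each $N$, the class $F$ contains an $N$-dimensional ball. Apply (15) to its center $f_0$ and the points $f_0+(c_0\log N/n)^{1/2}e_l$, where $e_1,\ldots,e_N$ are orthonormal directions of the ball. This gives $\liminf nR_n\ge c_0c_1\log N$ for the signal. Since $N$ is arbitrary, $nR_n\to\infty$. Part b) applies with $T$ as the exception. ∎

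A data-driven estimator should also work when the class is unknown. Let $F_1,\ldots,F_L$ be fixed convex classes with a common point, and suppose that $T$ is not constant on any of them. Let $R_i$ and $S_i$ be the minimax risks over $F_i$ for $Tf$ and for $f$. Define

$$\Lambda_{ij}=1+\Big|\log\frac{R_i}{R_j}\Big|,\qquad \kappa_n=\max_{i\ne j}\frac{\omega^2\big(\sqrt{\Lambda_{ij}/n};F_i,F_j\big)}{\max(R_i,R_j)}.$$

For scalar functionals, Cai and Low [5] showed that between-class moduli of this kind govern adaptation. The next result treats arbitrary operators and includes exact constants.

*Theorem 3:* In model R, D, or G, the following statements hold for these classes.

a) An estimator of $Tf$ with maximal risk $O(R_i)$ on every $F_i$ exists if and only if $\kappa_n=O(1)$.

b) If $\kappa_n\to0$, one estimator of $Tf$ is sharp on every $F_i$.

c) If also $\max_{i,j}\Lambda_{ij}=o(n\min_iS_i)$, this estimator can be taken to be $T\hat f$, where $\hat f$ is sharp for $f$ on every $F_i$.

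*Proof:* Suppose that the maximal risks are at most $KR_i$. Take $R_i\ge R_j$, $f\in F_i$, and $g\in F_j$ with $\|f-g\|^2\le\Lambda_{ij}/(C_0n)$. Since $e^{\Lambda_{ij}}=eR_i/R_j$, inequality (14) gives $\|Tf-Tg\|^2\le(1+\sqrt e)^2KR_i$. By (10), $\kappa_n\le8C_0K$. This proves necessity in a).

Conversely, (10) and (11) allow us to take

$$a_{ij}=\kappa_n\max(R_i,R_j),\qquad b_{ij}=4Vn\,a_{ij}/\Lambda_{ij}.$$

Choose $q_i=1/R_i$. If $R_j\le R_i$, then $\log(1+q_j/q_i)\le\Lambda_{ij}$. If $R_j>R_i$, then both $\min(1,q_j/q_i)$ and $\log(1+q_j/q_i)$ are at most $R_i/R_j$. Therefore, (7) yields

$$\rho_i\le L\kappa_nR_i(1+8Vn/m). \tag{16}$$

Taking $m=\lfloor n/2\rfloor$ completes a). Taking $m=\lceil\gamma n\rceil$, with $\gamma\to0$ slowly, proves b).

For c), add the $L$ tasks of estimating $f$, with weights $\gamma^2q_i$. The bound (16) at most doubles, apart from one new term that comes from the signal task on $F_i$ itself. By (7) and (12), this term is at most $C\gamma R_i$.

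For the signal tasks, use $a=0$ and $b=4V$. By (8), their remainders are at most

$$\frac C{\gamma n}\Big(\max_{i,j}\Lambda_{ij}+\log\frac{2L}{\gamma^2}\Big).$$

This is $o(S_i)$ if $\gamma\to0$ slowly enough. ∎

Next we consider the usual spatially inhomogeneous classes of periodic functions. Let $1\le p\le\infty$. Say that a convex class $F$ has *type* $(s,p)$ if it is bounded in the Besov space $B^s_{p,\infty}$ and, for some $f_0$, contains $f_0+u$ for all zero-mean $u$ of sufficiently small $B^s_{p,1}$ norm. Its $L_2$ smoothness is

$$\beta=s-(1/p-1/2)_+,$$

which we assume to be positive.

Subject to the bounds of the model, this covers Besov, $L_p$-Sobolev, Hölder, and bounded-variation balls in any equivalent norm. For example, a ball of signals whose derivative has bounded variation has type $(2,1)$ and $\beta=3/2$. This is the smoothness of the test signal in [12] whose derivative is the "blocks" function.

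*Theorem 4:* In model R, D, or G, the following statements hold.

a) On any class of type $(s,p)$, one estimator is sharp for all derivatives of integer orders $0\le\nu<\beta$.

b) Let $k\ge0$ be an integer. Let $F_1,F_2,\ldots$ be countably many classes of types $(s_i,p_i)$, with all $\beta_i>k$. Then one estimator is sharp on $F_i$ for the $\nu$th derivative, for every $i$ and every integer $0\le\nu\le k$ such that $p_i>(4\nu+2)/(2s_i+1)$.

*Proof:* A class of type $(s,p)$ is bounded in $B^\beta_{2,\infty}$. Let $u$ range over a bounded subset of that space, and let $\nu<\beta$. Splitting the Fourier series of $u$ at frequency $n^{1/(2\beta)}$ gives

$$\|u^{(\nu)}\|^2\le Cn^{-1+\nu/\beta}(1+n\|u\|^2). \tag{17}$$

By (11), the two-point bound for the $\nu$th derivative is at most $Cn^{-1+\nu/\beta}$.

For a lower bound on the risk, we choose $2^j$ orthonormal functions $e_l$ with frequencies of order $2^j$ and $B^s_{p,1}$ norms at most $C2^{j\beta}$. For $p\le2$, use the periodized Meyer wavelets $\psi_{jl}$ [16]. For $p>2$, use cosines with frequencies in $[2^j,2^{j+1})$. Apply (15) to $f_0$ and the functions $f_0+c2^{-j\beta}e_l$, where $2^{-2j\beta}\asymp(\log n)/n$ and $c$ is small. We obtain

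$$R_n\ge c'(\log n/n)^{1-\nu/\beta}.$$

Thus, $A_n=o(R_n)$ for every $\nu<\beta$, and Theorem 2 proves a).

For b), first take finitely many classes. Give all the tasks $\nu=0,\ldots,k$ on $F_i$ the weight $n^{-k/\beta_i}$, and put $m=\lceil n/\log n\rceil$. Consider the task of order $\nu$ on $F_i$ and any other task on $F_j$. By (11) and (17), condition (1) holds with

$$a=Cn^{-1+\nu/\min(\beta_i,\beta_j)},\qquad b=Cna.$$

If $\beta_j\ge\beta_i$, the logarithm in (7) is $O(\log n)$. If $\beta_j<\beta_i$, the product of $a$ and the ratio of weights is at most $Cn^{-1+\nu/\beta_i}$, because $\nu\le k$. Hence the remainder is at most $Cn^{-1+\nu/\beta_i}\log^2n$.

On the other hand, the minimax risk is at least $c\,n^{-1+(2\nu+1)/(2s_i+1)}$. This classical bound follows from (15), applied to

$$f_0+c2^{-j(s_i+1/2)}\sum_lw_l\psi_{jl},\qquad 2^j\asymp n^{1/(2s_i+1)},$$

where $w$ runs through a Varshamov–Gilbert set of binary vectors [20, Lemma 2.9]. The condition on $p_i$ gives $\nu/\beta_i<(2\nu+1)/(2s_i+1)$, so the remainder is negligible. Letting the number of classes grow sufficiently slowly with $n$ proves b). ∎

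We close this section with two examples in model G. They show that the restrictions in Theorem 2 are needed.

*Two exceptions cannot be allowed.* Let $\Delta$ be the triangle from Section I. Put $e_k(t)=\sqrt2\sin(2\pi kt)$, $K_j=(j!)^2$, and $d_j=1/(j\sqrt{n_j})$. Let the integers $n_j$ increase so quickly that $d_{j+1}K_{j+1}^2\le2^{-j}d_j$. Consider the fixed convex class

$$F=\Big\{\sum_jd_j(x_je_{K_j}+y_je_{2K_j}):(x_j,y_j)\in\Delta\Big\}.$$

Take $n=n_j$, and measure the loss for $f^{(\nu)}$, $\nu=1,2$, in units of $d_j^2(2\pi K_j)^{2\nu}$.

Estimating the earlier blocks by their empirical coefficients costs $O(1/j)$. Estimating the later blocks by zero costs $o(1)$. Using the guesses $(0,0)$ and $(0,3/16)$ for block $j$, we see that the two minimax risks are at most $1+o(1)$ and $25/16+o(1)$.

Now consider the three signals whose $j$th block is a vertex of $\Delta$ and whose other blocks vanish. Since $n_jd_j^2\to0$, the $\chi^2$ divergences between their sampling laws tend to zero. Suppose that, for infinitely many $j$, one estimator is within a factor $1.1$ of both minimax risks. Its estimate of $y_j$ then has bounded second moments. Consequently, its means under the three signals equal a common value $y$ up to $o(1)$. Jensen's inequality gives

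$$1+4y^2\le1.1+o(1),\qquad 16(1/2-y)^2\le1.1\cdot\frac{25}{16}+o(1).$$

For large $j$, the first inequality requires $y<0.16$ and the second requires $y>0.17$. This is a contradiction.

*The factor $\log L$ is needed.* This is the argument of [3] and [6]. Put $\varepsilon=\sigma/\sqrt n$ and $t^2=(\log L)/2$. Let $F$ be the $\ell_1$ ball of radius $t\varepsilon$ in $L$ orthonormal coordinates. The targets are the $L$ coordinates and the signal, with minimax risks at most $\varepsilon^2$ and $t^2\varepsilon^2$, respectively.

Suppose that every coordinate has maximal risk at most $t^2\varepsilon^2/4$. Then the estimate of a coordinate has mean at least $t\varepsilon/2$ at the corresponding positive vertex. By the Cauchy–Schwarz inequality, its second moment at zero is at least $e^{-t^2}t^2\varepsilon^2/4$. The risk for the signal at zero is therefore at least $\sqrt L\,t^2\varepsilon^2/4$. In either case, some risk exceeds its minimax value by a factor of at least $(\log L)/8$.

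## III. A Self-Learning Filter for a Signal and Its Derivative

The estimator in Theorem 1 comes from a minimax argument. This section gives an explicit procedure for a signal and one closed linear operator $T$. It needs no function class. The idea of combining competitors that have different losses is related to [8]. The update combines a betting scheme of the kind used in [18] with Catoni's device for heavy tails [7].

Let $\hat u$ and $\hat g$ be any estimates of $f$ and $Tf$ computed from the first $n-m$ observations. They may come from unrelated software. Let $\ell_1,\ldots,\ell_m$ be the statistics $\ell$ of the remaining observations. We assume only that the observations are independent, that each $\ell_t$ satisfies (9) with the same $f$ and a known $V$, and that $f$ is in the domain of $T$. In particular, regression errors need not have densities or be identically distributed.

By (9), $f$ lies in the ball $\mathcal B=\{u:\|u\|^2\le V\}$. Project $\hat u$ onto $\mathcal B$, which cannot increase its error. Choose a tolerance $\epsilon>0$, and set $\eta=1/(12V)$ and $W_1=m\epsilon/2$. For $t=1,\ldots,m$, compute

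$$f_t=\mathop{\arg\min}_{u\in\mathcal B\cap\operatorname{dom}T}\big\{\eta W_t\|u-\hat u\|^2+\|Tu-\hat g\|^2\big\}, \tag{18}$$

$$u_t=f_t-\hat u,\qquad x_t=\eta\big(\langle u_t,f_t\rangle-\ell_t(u_t)\big),\qquad W_{t+1}=W_t\,\frac{1+x_t+x_t^2/2}{1+\eta\|u_t\|^2/3}.$$

The output is $\hat f=m^{-1}\sum_tf_t$. Every $W_t$ is positive. The minimizer in (18) exists and is unique, because it is a projection onto a closed convex subset of the graph of $T$.

For the first derivative of a periodic signal, (18) is the Fourier filter

$$f_t[k]=\frac{\eta W_t\,\hat u[k]-2\pi ik\,\hat g[k]}{\eta W_t+(2\pi k)^2+\mu_t},$$

where $\mu_t\ge0$ is the Lagrange multiplier for $\mathcal B$. The denoiser supplies the low frequencies, and the integrated differentiator supplies the high ones. The crossover is learned from the residuals of the signal alone.

*Theorem 5:* Under the assumptions of this section, suppose that $r=E\|\hat g-Tf\|^2$ is finite. Then

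$$E\|T\hat f-Tf\|^2\le r+\epsilon, \tag{19}$$

$$E\|\hat f-f\|^2\le E\|\hat u-f\|^2+\frac{24V}m\log\Big(1+\frac r{2\epsilon}\Big). \tag{20}$$

*Proof:* Condition on the first $n-m$ observations, and write $E_t$ for the expectation given everything before $\ell_t$. Set

$$h_t=\langle u_t,f_t-f\rangle,\qquad k_t=\langle Tf_t-\hat g,\,Tf_t-Tf\rangle,$$

$$v_t=\eta\|u_t\|^2/3,\qquad D=\|\hat g-Tf\|^2.$$

Since $f$ is feasible in (18), the first-order condition gives $\eta W_th_t+k_t\le0$.

By (9), $E_tx_t=\eta h_t$ and $E_tx_t^2\le4\eta^2V\|u_t\|^2=v_t$. Also, $|h_t|\le4V$, so that $1+\eta h_t\ge2/3$. Hence

$$E_tW_{t+1}\le W_t\,\frac{1+\eta h_t+v_t/2}{1+v_t}\le W_t(1+\eta h_t)\le W_t-k_t. \tag{21}$$

Completing squares gives

$$k_t\ge-D/4,\qquad \|Tf_t-Tf\|^2\le D+2k_t.$$

In particular, all the $W_t$ and $k_t$ are integrable. Summing (21) shows that $\sum_tEk_t\le W_1$. By convexity, the conditional risk of $T\hat f$ is at most $D+2W_1/m=D+\epsilon$. This proves (19).

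For the signal, note that $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Thus, $\log(1+x+x^2/2)\ge x-x^2/2$ for all real $x$. It follows that

$$E_t\log\frac{W_{t+1}}{W_t}\ge\eta h_t-\frac32v_t=\frac\eta2\big(\|f_t-f\|^2-\|\hat u-f\|^2\big).$$

On the other hand, (21) and $k_t\ge-D/4$ give $EW_{m+1}\le W_1+mD/4$. Summing over $t$ and using Jensen's inequality, we obtain

$$\frac1m\sum_tE\|f_t-f\|^2\le\|\hat u-f\|^2+\frac2{\eta m}\log\Big(1+\frac D{2\epsilon}\Big).$$

Convexity of the loss, followed by Jensen's inequality over the first $n-m$ observations, proves (20). ∎

Two choices of the tolerance are useful. Take nearly minimax black boxes, $m=\lceil\gamma n\rceil$, and $\epsilon=\gamma R_n(T)$, where $T$ is not constant on $F$ and $\gamma\to0$ slowly. Then the filter attains both sharp risks in part c) of Theorem 2.

The choice $\epsilon=n^{-2}$ requires no information about the class. Whenever the differentiator has bounded risk, the filter adds at most $n^{-2}$ to that risk and $O(m^{-1}\log n)$ to the risk of the denoiser. Both comparisons are made at the underlying signal, so they apply to adaptive black boxes as well.
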